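# The computational cost of martingale dependence in estimating means of bounded random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to estimate, in an arbitrary norm, the mean of a random vector confined to a known compact subset of $\mathbb R^d$, when the samples are only assumed to have a common conditional mean. We prove a martingale inequality showing that, at fixed confidence, the sample mean needs at most $O(\sqrt d)$ times the worst-case sample size given by normal approximation. Our main result is that, if pseudorandom generators exist, this factor is optimal up to $O(\sqrt{\ln d})$ among all computationally efficient estimators, in the worst case over sets and norms. In our examples, at a fixed accuracy, a bounded number of independent samples suffices for the sample mean. A bounded number of dependent samples suffices for an estimator of unrestricted complexity. Yet every polynomial-size circuit needs more than $\sqrt{d/\ln d}$ dependent samples. The same gap occurs under a mixed error criterion with a fixed relative margin and a polynomially small absolute margin. The sets and norms have polynomial-size descriptions, but the norms are not claimed to be efficiently computable.

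*Keywords:* Mean estimation; Sample size; Martingale inequality; Mixed error criterion; Computational–statistical gap

## 1. Introduction

A simulation usually returns many bounded quantities in each run, and the number of runs has to be planned with little knowledge of their distribution. Let $X_1,X_2,\ldots$ be random vectors in $\mathbb R^d$, let $\mathscr F_k$ be generated by the first $k$ of them, and let $K$ be a known compact set. We call the process *admissible*, with mean $\mu$, if for every $k$,

$$X_k\in K\quad\text{almost surely},\tag{1}$$

$$\mathbb E[X_k\mid\mathscr F_{k-1}]=\mu\quad\text{almost surely}.\tag{2}$$

Condition (2) allows each run to be adapted to earlier ones, as in adaptive importance sampling. Given a norm $\|\cdot\|$, margins $\varepsilon>0$ and $\eta\ge0$, and $\delta\in(0,1)$, we want an estimator $\hat\mu$ such that

$$\mathbb P\{\|\hat\mu-\mu\|<\max(\varepsilon,\eta\|\mu\|)\}\ge1-\delta\tag{3}$$

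for every admissible process. The case $\eta=0$ is the absolute error criterion.

For $d=1$, Chen and Chen (2015) obtained explicit sample sizes for which the sample mean $\overline X_n$ satisfies (3), with no assumption of independence. Martinez-Taboada and Ramdas (2026) gave scalar confidence intervals that are valid under (2) and have asymptotically the Gaussian width on i.i.d. data. In one dimension, then, independence can be given up cheaply. We ask what it costs to give it up for vectors.

The natural benchmark comes from normal approximation. For a law $P$ on $K$, let $Z_P$ be the centered Gaussian vector with the same covariance, and put

$$w=\sup_P\mathbb E\|Z_P\|.$$

The central limit theorem suggests a sample size of order $w^2/\varepsilon^2$. For independent samples this suggestion is rigorous (Proposition 1).

Under (2), good inequalities are available for smooth norms (Pisier, 1975; Pinelis, 1994). For a general norm, comparison with a Euclidean norm (John, 1948) gives a sample size of order $d\,w^2/\varepsilon^2$. Some loss is unavoidable for the sample mean. This is known in Banach space theory (James, 1978) and from sequential laws of large numbers (Rakhlin et al., 2015; Ben-Eliezer and Yogev, 2020; Alon et al., 2021). Those results concern averages, and do not exclude a better estimator of $\mu$.

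We determine the worst-case loss, up to a factor of order $\sqrt{\ln d}$, for the whole class of efficient estimators. The sample mean never needs more than a multiple of $\sqrt d\,w^2/\varepsilon^2$ samples at fixed confidence. If pseudorandom generators exist, there are sets and norms for which no efficient estimator does substantially better, although an inefficient one loses only a constant factor. Table 1 summarizes these examples.

**Table 1.** Sample sizes for the sets and norms of Theorem 4, with $\varepsilon=1/2$, $\eta=0$, $\delta=1/4$.

| Samples | Estimator | Sample size |
|---|---|---|
| Independent | Sample mean | $O(1)$ |
| Admissible | Unrestricted | $O(1)$ |
| Admissible | Sample mean | $O(\sqrt d)$ |
| Admissible | Any polynomial-size circuit | more than $\sqrt{d/\ln d}$ |

Cryptographic gaps in sample size go back to Decatur et al. (1999) and Servedio (2000), for classification from independent examples. Evidence for gaps in mean estimation is known under privacy or robustness requirements (see Georgiev and Hopkins, 2022). To our knowledge, no gap caused solely by replacing independence with (2) has been established before.

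Our upper bound adapts Gaussian smoothing from optimization, where the exponent $1/4$ already appears (Duchi et al., 2012; Abernethy et al., 2014). The smoothing covariance is a D-optimal design (Kiefer and Wolfowitz, 1960). Our lower bound starts from the familiar tree examples for martingales and uses a random embedding in the manner of Johnson and Lindenstrauss (1984). It needs two new ingredients. One is a bound on $w$ after the embedding, uniform over all sampling laws. The other is a linear form that is large at the mean but appears independent of the data to every efficient observer.

Section 2 proves the martingale inequality, and Section 3 converts it into sample sizes. Section 4 contains the lower bounds. Section 5 treats rare events under the mixed criterion, and Section 6 lists what remains open. The longer proofs are in the appendices.

Throughout, $|\cdot|$ is the Euclidean norm, and $C,c$ are positive constants, absolute unless stated otherwise. We often use the fact that the expectation of a convex function of a centered Gaussian vector increases with its covariance in the semidefinite order $\preceq$.

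## 2. Martingale inequalities

Let $D$ be the diameter of $K$ in the norm $\|\cdot\|$. With suprema taken over laws $P$ on $K$ having mean $\mu$, define

$$w(\mu)=\sup_P\mathbb E\|Z_P\|,\qquad s(\mu)^2=\sup_P\int\|x-\mu\|^2\,dP(x).$$

Considering uniform laws on two points gives

$$s(\mu)\le D\le\sqrt{2\pi}\,w.\tag{4}$$

We first record the standard bound for independent samples.

**Proposition 1.** *If an admissible process has independent terms, then $\mathbb E\|\overline X_n-\mu\|\le w\sqrt{2\pi/n}$.*

**Proof.** Let $(X_k')$ be an independent copy, and let $\gamma_k$ be independent standard normal variables. Symmetrization gives

$$\mathbb E\Big\|\sum_k(X_k-\mu)\Big\|\le\sqrt{\pi/2}\;\mathbb E\Big\|\sum_k\gamma_k(X_k-X_k')\Big\|.$$

Given the $2n$ points, the last sum has covariance at most $4n$ times that of their empirical law. Its expected norm is therefore at most $2w\sqrt n$. □

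**Theorem 1.** *For every admissible process with mean $\mu$,*

$$\mathbb E\|\overline X_n-\mu\|\le\sqrt{\frac{2s(\mu)w(\mu)\sqrt d}{n}}.\tag{5}$$

*Moreover, with probability at least $1-\delta$,*

$$\|\overline X_n-\mu\|\le\sqrt{\frac{2s(\mu)w(\mu)\sqrt d}{n}}+s(\mu)\sqrt{\frac{2\ln(1/\delta)}{n}}+\frac{D\ln(1/\delta)}{3n}.\tag{6}$$

**Proof.** Write $s=s(\mu)$, $\xi_k=X_k-\mu$ and $M_k=\xi_1+\cdots+\xi_k$. The covariances of laws on $K$ with mean $\mu$ form a compact convex set $\mathcal S$. All $\xi_k$ lie almost surely in the span of their ranges. We work in that span, which we may assume is nonzero.

Choose $\Sigma\in\mathcal S$ with maximal determinant. It is nonsingular. Differentiating $\ln\det((1-t)\Sigma+tS)$ at $t=0$ gives $\operatorname{tr}(\Sigma^{-1}S)\le d$ for all $S\in\mathcal S$. Hence, with $|y|_\Sigma^2=y^\top\Sigma^{-1}y$,

$$\mathbb E[\,|\xi_k|_\Sigma^2\mid\mathscr F_{k-1}]\le d.\tag{7}$$

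For $\rho>0$ and $Z\sim N(0,\Sigma)$, put $F(x)=\mathbb E\|x+\rho Z\|$. This function is smooth and 1-Lipschitz for $\|\cdot\|$. Also $F(x)\ge\|x\|$ and $F(0)\le\rho w(\mu)$.

The derivative $\partial_yF(x)$ is the expectation, under $N(x,\rho^2\Sigma)$, of a directional derivative of the norm, which is bounded by $\|y\|$. Shifting that Gaussian law by $ty$ changes it by at most $t|y|_\Sigma/(2\rho)$ in total variation. Thus

$$|\partial_yF(x+ty)-\partial_yF(x)|\le t\|y\|\,|y|_\Sigma/\rho.$$

Integrating over $t\in[0,1]$ gives

$$F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+\frac{\|y\|\,|y|_\Sigma}{2\rho}.$$

Let $\Delta_k=F(M_k)-F(M_{k-1})$. By (2), (7) and the Cauchy–Schwarz inequality,

$$\mathbb E[\Delta_k\mid\mathscr F_{k-1}]\le\beta:=\frac{s\sqrt d}{2\rho}.$$

Choose $\rho$ to minimize $\rho w(\mu)+n\beta$. The minimum is $(2ns\,w(\mu)\sqrt d)^{1/2}$, which proves (5).

Since $|\Delta_k|\le\|\xi_k\|\le D$, we also have, for $0<\theta<3/D$,

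$$\mathbb E[e^{\theta\Delta_k}\mid\mathscr F_{k-1}]\le1+\theta\beta+s^2\,\frac{e^{\theta D}-1-\theta D}{D^2}\le\exp\Big(\theta\beta+\frac{s^2\theta^2}{2(1-\theta D/3)}\Big).$$

Iterate this bound and apply Chernoff's method (Boucheron et al., 2013, Section 2.4). It follows that $\sum_k\Delta_k>n\beta+s\sqrt{2nx}+Dx/3$ with probability at most $e^{-x}$. This proves (6). □

John's theorem gives $w(\mu)\le s(\mu)\sqrt d$. So (5) is never worse than $\sqrt2$ times the general bound $s(\mu)\sqrt{d/n}$. It is smaller by a factor of order $d^{1/4}$ when $w(\mu)$ and $s(\mu)$ are comparable.

## 3. Explicit sample size formulae

**Theorem 2.** *Put $r(\mu)=\max(\varepsilon,\eta\|\mu\|)$. The sample mean satisfies (3) for every admissible process if*

$$n>\sup_{\mu\in\operatorname{conv}K}\left[\frac{4s(\mu)\big(w(\mu)\sqrt d+s(\mu)\ln\frac1\delta\big)}{r(\mu)^2}+\frac{2D\ln\frac1\delta}{3r(\mu)}\right].\tag{8}$$

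**Proof.** Fix $\mu$, and denote the two terms in the brackets by $nx$ and $ny$, so that $x+y<1$. The right side of (6) is at most $r(\mu)(\sqrt x+y/2)$. This is less than $r(\mu)$ because $\sqrt x\le(1+x)/2$. □

For the absolute criterion, only $\varepsilon\le D$ needs consideration, and (4) gives a simpler formula.

**Corollary 1.** *For every admissible process, $\mathbb P\{\|\overline X_n-\mu\|<\varepsilon\}\ge1-\delta$ if*

$$n\ge\frac{w^2}{\varepsilon^2}\Big(11\sqrt d+30\ln\frac1\delta\Big).\tag{9}$$

## 4. Optimality among efficient estimators

From now on $d$ is sufficiently large, and

$$L=\big\lfloor\sqrt{d/\ln d}\big\rfloor.$$

We begin with two unconditional statements.

**Theorem 3.**

(a) *There are a finite set $K\subset\mathbb R^d$ and a norm, with $w\le C$, such that for every $n\ge L$ some admissible process satisfies*

$$\mathbb E\|\overline X_n-\mu\|\ge c\sqrt{L/n}.$$

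(b) *Let $\hat\mu$ be any estimator based on $L$ samples, chosen without knowledge of the set and the norm. There are a finite set $K\subset\mathbb R^d$, a norm with $w\le C$, and an admissible process for which $\mathbb P\{\|\hat\mu-\mu\|\ge1/2\}\ge1/3$.*

The proof is in Appendix A. By part (a), the power of $d$ in (5) cannot be lowered.

We now allow the estimator to be tailored to the set and the norm. An *efficient estimator* is a sequence of possibly randomized Boolean circuits, of size polynomial in $d$, that read the samples and output a rational vector. The circuits may depend on the set and the norm in any way. Thus unlimited preprocessing is allowed, provided its result has polynomial size.

**Assumption G.** For every polynomial $\ell$, there are polynomial-size circuits $G_m:\{0,1\}^m\to\{0,1\}^{\ell(m)}$ with the following property. For every sequence of polynomial-size tests, the acceptance probabilities on $G_m(z)$, with $z$ uniform, and on a uniform string differ by $o(1)$ as $m\to\infty$.

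This is the existence of pseudorandom generators. It follows from the existence of one-way functions secure against polynomial-size circuits (Håstad et al., 1999).

**Theorem 4.** *Under Assumption G, for all large $d$ there are a finite set $K\subset\mathbb R^d$ and a norm with the following properties. The norm is a maximum of absolute values of linear forms. These forms and the points of $K$ can be computed from $O(L)$-bit names by polynomial-size circuits.*

(i) *We have $w\le C$. Consequently, the expected error of the sample mean is at most $C/\sqrt n$ for independent admissible samples, and at most $Cd^{1/4}/\sqrt n$ for all admissible samples.*

(ii) *If $\varepsilon,\delta\in(0,1/2]$ and $d\ge d_0(\varepsilon)$, some estimator using at most $C\varepsilon^{-2}\ln\frac1{\varepsilon\delta}$ samples satisfies $\mathbb P\{\|\hat\mu-\mu\|<\varepsilon\}\ge1-\delta$ for every admissible process.*

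(iii) *There are admissible processes $\mathbb P_z$, $z\in\{0,1\}^L$, whose means $\mu_z$ and first $L$ terms can be generated from $z$ and fair coins by a polynomial-size circuit, such that every efficient estimator based on $L$ samples satisfies*

$$2^{-L}\sum_z\mathbb P_z\{\|\hat\mu-\mu_z\|\ge1/2\}\ge\tfrac12-o(1).$$

The proof is in Appendix B, and its idea is as follows. Suppose that $\mu,\xi_1,\ldots,\xi_L$ were independent standard Gaussian vectors and $X_k=\mu+\xi_k$. Then

$$f=\xi_1+\cdots+\xi_L-\mu$$

would be independent of the data, while $\langle f,\mu\rangle\approx-d$. No estimator could reliably be accurate in the direction $f$. We imitate this experiment with pseudorandom vectors arranged in trees, and put every possible $f$ into the norm. The tree structure keeps $w$ bounded.

Some complexity assumption is unavoidable in a theorem of this form. If $\mathrm{NP}\subseteq\mathrm{P/poly}$, a polynomial-size circuit can sample approximately from the posterior law of $\mu_z$ (Jerrum et al., 1986). Apply (ii) with $\varepsilon=1/4$ and $\delta=1/10$. By the triangle inequality, the posterior sample has error below $1/2$ with probability at least $4/5-o(1)$, which contradicts (iii).

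## 5. Illustrations

For $K=[0,1]$, we have $s(\mu)^2=\mu(1-\mu)$ and $w(\mu)\le s(\mu)$. Since $r(\mu)^2\ge\varepsilon\eta\mu$, formula (8) gives a sample size of order $(\varepsilon\eta)^{-1}\ln(e/\delta)$ for $0<\eta\le1$. This is the order found by Chen and Chen (2015), with a larger constant.

Their mixed criterion is most useful for rare events. Consider its vector analogue: a run returns $0$ unless a failure occurs, and a failure returns an indicator together with a vector of measurements. With the set and norm of Theorem 4, define

$$K^*=\{0\}\cup\{(1,x):x\in K\}\subset\mathbb R^{d+1},\qquad\|(t,x)\|_*=\max(|t|,\|x\|/3).$$

**Theorem 5.** *Suppose Assumption G holds. Fix $\eta\in(0,1/6]$, $\delta\in(0,1/3]$ and $\kappa>0$, and let $\varepsilon=\varepsilon_d\in[d^{-\kappa},\eta]$. Consider criterion (3) for $K^*$ and $\|\cdot\|_*$. With constants depending only on $\eta$ and $\delta$, the following hold for large $d$.*

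(i) *For independent samples, the sample mean satisfies (3) when $n\ge C/\varepsilon$.*

(ii) *For admissible samples, some estimator satisfies (3) when $n\ge C/\varepsilon$.*

(iii) *For admissible samples, the sample mean satisfies (3) when $n\ge C\sqrt d/\varepsilon$.*

(iv) *Every efficient estimator using $n\le c\sqrt{d/\ln d}\,/\varepsilon$ samples violates (3) for some admissible process, once $d$ is sufficiently large.*

The proof is in Appendix C. The gap therefore occurs at sample sizes of arbitrarily high polynomial order in $d$.

## 6. Concluding remarks

Under Assumption G, replacing independence by a common conditional mean multiplies the sample size required by efficient estimators by a factor between $c\sqrt{d/\ln d}$ and $C\sqrt d$, in the worst case and relative to $w^2/\varepsilon^2$. In our examples the information needed to avoid this loss is present in the data, but cannot be extracted efficiently.

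The lower bounds concern specially constructed sets and norms. For smooth norms, existing inequalities can be much better than (9). Three questions remain open:

- Can the factor $\sqrt{\ln d}$ be removed?
- Does the full computational gap persist when the relative margin tends to zero?
- Is there a polynomial gap for a norm that can be evaluated in polynomial time?

## Appendix A. Proof of Theorem 3

We first discretize the normal law. Put $\tau=d^{-3}$ and $b=\lceil7\log_2d\rceil$. Let $[x]$ denote rounding to the nearest multiple of $\tau$, with ties toward zero, applied coordinatewise to vectors. With $\Phi$ the standard normal distribution function, define

$$\Gamma(j)=\big[\Phi^{-1}\big((j+\tfrac12)2^{-b}\big)\big],\qquad0\le j<2^b.$$

Let $\nu$ be the law of $\Gamma(j)$ for uniform $j$.

**Lemma 1.** *The law $\nu$ is symmetric and sub-Gaussian with an absolute constant. It is supported on $|x|\le C\sqrt{\ln d}$ and has variance $1+O(1/d)$. Its total variation distance from the law of $[\gamma]$, $\gamma\sim N(0,1)$, is at most $d^{-3}$.*

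**Proof.** Symmetry and the support bound follow from the definition. Before rounding, the tails are at most twice the normal tails, and the distribution function is within $2^{-b-1}$ of $\Phi$. Each of the $O(d^3\sqrt b)$ atoms of $\nu$ thus has probability within $2^{-b}$ of its probability under the law of $[\gamma]$. This proves the total variation bound. A maximal coupling and the Cauchy–Schwarz inequality give the variance estimate. □

Let $\mathcal Y$ be a nonempty set of at most $2^L$ labels. The *leaves* are the pairs $a=(y,\sigma)$ with $y\in\mathcal Y$ and $\sigma\in\{\pm1\}^L$. The *vertices* are the symbols $(y,*)$ and the sequences $(y,\sigma_1,\ldots,\sigma_{k-1})$ for $1\le k\le L$. There are at most $4^L$ leaves and at most $4^L$ vertices. For $a=(y,\sigma)$, define

$$\chi_v(a)=\begin{cases}-1,&v=(y,*),\\ \sigma_k,&v=(y,\sigma_1,\ldots,\sigma_{k-1}),\\0,&\text{otherwise.}\end{cases}$$

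A *table* assigns to each vertex a vector $g_v\in\mathbb R^d$ with coordinates in the support of $\nu$. Given a table, put

$$f_a=\sum_v\chi_v(a)g_v,\qquad x(a)=\frac{\langle f_a,x\rangle}{d},\qquad\|x\|=\max\Big\{\max_a|x(a)|,\ \max_i\frac{|x_i|}{d}\Big\},$$

$$U=\{0\}\cup\{\pm g_v\}_v,\qquad K=U+U.$$

The second term in the norm only ensures definiteness, and it is $o(1)$ on $\operatorname{conv}K$.

We call a random table *regular* if each $g_v$ has law $\nu^{\otimes d}$ and any $d^3$ of these vectors are independent. The main step is to control the cross terms

$$e(a,v)=\frac1d\sum_{u\ne v}\chi_u(a)\langle g_u,g_v\rangle.$$

With independent standard normal variables $\gamma_v$, and with $I$ ranging over sets of vertices, let

$$B_m=\max_{|I|\le m}\ \mathbb E_\gamma\max_a\Big|\sum_{v\in I}\gamma_ve(a,v)\Big|.$$

**Lemma 2.** *For a regular table and $1\le m\le d^2$, we have $\mathbb EB_m^2\le Cm/\ln d$.*

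**Proof.** Let $S$ be a uniformly random set of vertices, and let $\Xi$ be an $m\times m$ standard Gaussian matrix. Take them independent of each other and of the table. Put $f_a^S=\sum_{u\in S}\chi_u(a)g_u$. The usual decoupling identity gives

$$e(a,v)=\frac4d\,\mathbb E_S\big[1_{\{v\notin S\}}\langle f_a^S,g_v\rangle\big].$$

Write the Gaussian expectation in $B_m$ as an average over the $m$ rows of $\Xi$. Moving all maxima inside the expectations, we obtain

$$B_m\le\frac4{md}\,\mathbb E_{S,\Xi}\max\sum_{l:\,v_l\notin S}\langle h_l,g_{v_l}\rangle,\qquad h_l=\sum_{j=1}^m\Xi_{jl}\,t_jf^S_{a_j}.\tag{10}$$

Here the maximum is over lists $(v_l)$ of at most $m$ distinct vertices, leaves $a_1,\ldots,a_m$, and signs $t_1,\ldots,t_m$. There are at most $e^{CmL}$ choices.

Fix $S$, $\Xi$ and one such choice. The sum in (10) involves at most $m(L+2)\le d^3$ vectors of the table, so these vectors are independent. The $h_l$ depend only on vectors indexed by $S$. Conditioning on those that occur shows that

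$$R=\frac{\sum_{l:\,v_l\notin S}\langle h_l,g_{v_l}\rangle}{(\sum_l|h_l|^2)^{1/2}},\qquad\text{with }0/0=0,$$

satisfies $\mathbb P\{|R|>x\}\le2e^{-cx^2}$. A union bound over the choices gives

$$\mathbb E\max R^4\le C(mL)^2.$$

The denominator satisfies

$$\sum_l|h_l|^2\le\|\Xi\|_{\rm op}^2\,m\max_a|f_a^S|^2.$$

Each $f_a^S/\sqrt{L+1}$ has independent sub-Gaussian coordinates, so $\mathbb E\exp(c|f_a^S|^2/L)\le2^d$. Since there are at most $4^L$ leaves and $L\le d$, another union bound gives

$$\mathbb E\max_a|f_a^S|^4\le C(Ld)^2.$$

Square (10), and apply the inequalities of Jensen and Cauchy–Schwarz. Using the standard bound $\mathbb E\|\Xi\|_{\rm op}^2\le Cm$ (Vershynin, 2018, Theorem 4.4.5), we find

$$\mathbb EB_m^2\le\frac{C}{m^2d^2}\cdot m\cdot m\cdot Ld\cdot mL=\frac{CmL^2}{d}\le\frac{Cm}{\ln d}.\qquad\square$$

**Lemma 3.** *With probability at least $9/10$, a regular table satisfies*

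$$\max_{a,v}|g_v(a)-\chi_v(a)|\le\alpha:=\frac{C}{\sqrt{\ln d}}\qquad\text{and}\qquad w\le C.\tag{11}$$

**Proof.** Bernstein's inequality and a union bound show that, with probability tending to one, $\big||g_v|^2/d-1\big|\le1/\sqrt{\ln d}$ for all $v$. By Lemma 2 and Markov's inequality, with probability at least $9/10$ this holds together with

$$B_1^2\le\frac C{\ln d},\qquad\sum_{j\ge0:\,2^j\le d^2}2^{-j}B_{2^j}^2\le C.\tag{12}$$

Fix such a table. We have

$$g_v(a)=\chi_v(a)|g_v|^2/d+e(a,v).\tag{13}$$

Since $B_1=\sqrt{2/\pi}\max_{a,v}|e(a,v)|$, the first assertion follows.

Every covariance of a law on $K=U+U$ is at most $4\Sigma$, for some $\Sigma$ in the convex hull of $0$ and the matrices $g_vg_v^\top$. By Carathéodory's theorem, it suffices to bound $\mathbb E\|Z\|$ for

$$Z=\sum_l\gamma_l\beta_lg_{v_l},\qquad\beta_1\ge\beta_2\ge\cdots\ge0,\qquad\sum_l\beta_l^2\le1,$$

where there are at most $d^2$ terms and the vertices are distinct. The coordinate part of the norm contributes at most $\mathbb E|Z|/d=o(1)$. We treat the two terms of (13) separately.

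For the first term, we use Dudley's entropy bound together with the uniform entropy bound for VC classes (van der Vaart and Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4). For a class $\mathcal A$ of sets of VC dimension at most one, they give

$$\mathbb E\sup_{A\in\mathcal A}\Big|\sum_{v\in A}\gamma_vq_v\Big|\le C\Big(\sum_vq_v^2\Big)^{1/2}.$$

Any two of the leaf sets $\{a:\chi_v(a)=1\}$ are nested or disjoint. Hence the vertex sets $\{v:\chi_v(a)=1\}$ shatter no pair. The same holds with $-1$ in place of $1$. Since $|g_v|^2/d\le2$, the first term contributes at most $C$.

For the second term, divide the indices into blocks $2^j\le l<2^{j+1}$. By covariance comparison, its contribution is at most

$$\sum_j\beta_{2^j}B_{2^j}\le\Big(\sum_j2^j\beta_{2^j}^2\Big)^{1/2}\Big(\sum_j2^{-j}B_{2^j}^2\Big)^{1/2}.$$

The first factor is at most $\sqrt2$ by monotonicity, and (12) bounds the second. □

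We call a table *good* if it satisfies (11). For a good table, $\|x\|\le3$ on $K$.

**Lemma 4.** *Let $\mu,\xi_1,\ldots,\xi_L$ be independent with law $\nu^{\otimes d}$. Put $X_k=\mu+\xi_k$ and $f=\sum_k\xi_k-\mu$. Uniformly over all possibly randomized estimators based on $X_1,\ldots,X_L$,*

$$\mathbb P\{\langle f,\hat\mu-\mu\rangle\ge d/2\}\ge\tfrac12-o(1).$$

**Proof.** Let $Z_0,\ldots,Z_L$ be independent standard Gaussian vectors. By Lemma 1, taking $\mu=[Z_0]$ and $\xi_k=[Z_k]$ changes the joint law by $o(1)$ in total variation. Then $X_k=[\mu+Z_k]$ almost surely.

Next replace $\mu+Z_k$ by $Z_0+Z_k$ inside the brackets. Given $Z_0$, this shifts a standard Gaussian vector by a vector of length at most $\tau\sqrt{Ld}=o(1)$. We may therefore assume that

$$\mu=[Z_0],\qquad X_k=[Z_0+Z_k],\qquad f=\sum_kX_k-(L+1)\mu.$$

Put $f^0=\sum_{k=1}^LZ_k-Z_0$. Then $|f-f^0|\le1/d$. The Gaussian vector $f^0$ is uncorrelated with every $Z_0+Z_k$, so it is independent of $\hat\mu$.

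Since $\langle f,\hat\mu\rangle\ge\langle f^0,\hat\mu\rangle-|\hat\mu|/d$, conditioning on $\hat\mu$ gives

$$\mathbb P\{\langle f,\hat\mu\rangle\ge0\}\ge1-\Phi(1/d).$$

On the other hand, $\langle f^0,Z_0\rangle$ has mean $-d$ and variance $(L+2)d=o(d^2)$. It differs from $\langle f,\mu\rangle$ by $O(1)$ in expected absolute value. Thus $\langle f,\mu\rangle\le-d/2$ with probability tending to one. □

We can now prove Theorem 3, using a single label $y$.

For (a), fix a good table and put $m=\lfloor n/L\rfloor$. The process has $L$ stages. Stage $k$ outputs $m$ copies of $g_{(y,\sigma_1,\ldots,\sigma_{k-1})}$, each multiplied by a fresh fair sign. Let $S_k$ be the sum of those signs, and let $\sigma_k$ be the sign of $S_k$, with ties resolved as $+1$. All later observations are $0$.

This process is admissible with mean $0$. At the leaf $a=(y,\sigma)$, (11) gives

$$n\overline X_n(a)\ge(1-\alpha)\sum_k|S_k|.$$

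Since $\mathbb E|S_k|\ge c\sqrt m$ and $m\ge n/(2L)$, part (a) follows.

For (b), take independent fair signs $\sigma_k$ and define

$$\mu=g_{(y,*)},\qquad X_k=\mu+\sigma_kg_{(y,\sigma_1,\ldots,\sigma_{k-1})}\quad(k\le L),\qquad X_k=\mu\quad(k>L).\tag{14}$$

For every fixed table, this process is admissible. If the table is drawn with independent entries of law $\nu^{\otimes d}$, then $(\mu,X_1,\ldots,X_L,f_{(y,\sigma)})$ has the law in Lemma 4. Averaged over tables, the probability that $\|\hat\mu-\mu\|\ge1/2$ is therefore at least $1/2-o(1)$. Tables that are not good contribute at most $1/10$. Hence this probability is at least $1/3$ for some good table. □

## Appendix B. Proof of Theorem 4

We first show that every good table gives a statistically easy problem.

**Lemma 5.** *The conclusion of Theorem 4(ii) holds for every good table.*

**Proof.** Put $h=\varepsilon/15$, and take $d$ so large that $\alpha\le h/16$. Order the leaves lexicographically. Each $\chi_v$ is then a step function with at most three jumps and total variation at most four.

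Fix a representation of each $x\in K$ as a sum of two elements of $U$. By (11), it yields a step function $\tilde x$ with at most six jumps and total variation at most eight, such that

$$|\tilde x(a)|\le2,\qquad|\tilde x(a)-x(a)|\le2\alpha\quad\text{for all }a.$$

The estimator has three steps.

1. Use the first $n_1$ samples to partition the leaves into the maximal intervals on which $\tilde X_1,\ldots,\tilde X_{n_1}$ are all constant. There are at most $6n_1+1$ such cells.
2. On each cell, let $\psi$ be the average of $X_k(a)$ over the next $n_2$ samples, where $a$ is the first leaf of the cell.
3. Output a point $\hat\mu\in\operatorname{conv}K$ minimizing $\max_a|\hat\mu(a)-\psi(a)|$.

For the analysis, put $\phi=\mathbb E\tilde X_1$. This function has total variation at most eight. By (2), for all $a$ and $k$,

$$|\phi(a)-\mu(a)|\le2\alpha,\qquad\big|\mathbb E[\tilde X_k(a)\mid\mathscr F_{k-1}]-\phi(a)\big|\le4\alpha.$$

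Let $a_0$ be the first leaf. Let $a_{i+1}$ be the first leaf after $a_i$ with $|\phi(a_{i+1})-\phi(a_i)|\ge h$, as long as one exists. Mark the pairs $(a_i,a_{i+1})$. Also mark all pairs of adjacent leaves at which $\phi$ differs by at least $h$. There are at most $16/h$ marked pairs.

For a marked pair $(a,a')$, the difference $\tilde X_k(a)-\tilde X_k(a')$ is bounded by four. Its conditional mean has absolute value at least $h-8\alpha\ge h/2$. It is therefore nonzero with conditional probability at least $h/8$. Taking

$$n_1=\Big\lceil\frac8h\ln\frac{32}{h\delta}\Big\rceil$$

ensures that, with probability at least $1-\delta/2$, no cell contains a marked pair.

On this event, each cell meets at most two of the consecutive blocks that begin at the points $a_i$. The oscillation of $\phi$ on each block is at most $2h$. If a cell meets two blocks, the jump between them is less than $h$. Hence $\phi$ oscillates by at most $5h$ on each cell.

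Now condition on the first $n_1$ samples, and take

$$n_2=\Big\lceil\frac{18}{h^2}\ln\frac{4(6n_1+1)}\delta\Big\rceil.$$

As $|X_k(a)|\le3$, Hoeffding's martingale inequality (Hoeffding, 1963) shows that all averages in step 2 are within $h$ of their means with probability at least $1-\delta/2$.

When both events occur, $\max_a|\psi(a)-\mu(a)|\le6h+4\alpha\le7h$. Therefore $\max_a|\hat\mu(a)-\mu(a)|\le14h<\varepsilon$. The coordinate part of $\|\hat\mu-\mu\|$ is $o(1)$, which completes the proof. □

It remains to construct a good table with a short public description, for which the process (14) still looks random. We combine a pseudorandom generator, which hides the mean, with a public polynomial, which provides the geometry.

**Lemma 6.** *Under Assumption G, there is a polynomial-size pseudorandom generator with seed $z\in\{0,1\}^L$ and output*

$$(y,W_0,\ldots,W_L),\qquad y\in\{0,1\}^{2L},\quad W_k\in\{0,1\}^{bd},$$

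*such that, on its range, $y$ determines $W_0,\ldots,W_L$.*

**Proof.** The output length is polynomial in $L$, so Assumption G supplies a generator of that length. Apply a uniformly random invertible binary matrix to its output. Two distinct strings in the range then agree in their first $2L$ bits with probability at most $4^{-L}$. There are fewer than $4^L/2$ pairs, so some matrix produces no agreement.

Fix that matrix. It preserves the uniform law and is computed by a polynomial-size circuit, so it preserves pseudorandomness. □

Let $\mathcal Y$ be the set of labels $y$ in the range of this generator, and write $W_k(y)$ for the corresponding blocks. Encode the vertex names, for all $y\in\{0,1\}^{2L}$, as distinct elements of the field with $2^{bd}$ elements. Let $T$ be a uniformly random polynomial of degree less than $d^3$ over this field. Define

$$g_v=\Gamma\big(W_k(y)\oplus T(v)\big),\tag{15}$$

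where $k=0$ if $v=(y,*)$, and otherwise $v=(y,\sigma_1,\ldots,\sigma_{k-1})$. Here $\oplus$ is bitwise addition, and $\Gamma$ acts on each of the $d$ blocks of $b$ bits.

Any $d^3$ values of $T$ at distinct points are independent and uniform. The table (15) is therefore regular. By Lemma 3 we can fix $T$ so that the table is good.

This proves (i), by Proposition 1 and Theorem 1, and it proves (ii), by Lemma 5. The function $\Gamma$ has only $2^b\le2d^7$ arguments. So the vectors $g_v$ and $f_a$ can be computed from a seed and a sign sequence by polynomial-size circuits.

For (iii), let $\mathbb P_z$ be the law of the process (14) with $y=y(z)$. It is admissible for every $z$. Given an efficient estimator, consider the following randomized test of a string $(y,W_0,\ldots,W_L)$.

1. Draw $\sigma$ uniformly from $\{\pm1\}^L$.
2. Use the blocks of the string in (15) to compute the $L+1$ vectors associated with $(y,\sigma)$.
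3. Form $\mu,X_1,\ldots,X_L$ by (14), compute $f=f_{(y,\sigma)}$, and run the estimator on $X_1,\ldots,X_L$.
4. Accept if $\langle f,\hat\mu-\mu\rangle\ge d/2$.

This test has polynomial size. If its input is uniform, then given $y$ and $\sigma$, the strings $W_k\oplus T(v)$ are independent and uniform, because each block $W_k$ is used once. Since $\nu$ is symmetric, the test performs exactly the experiment of Lemma 4. It accepts with probability at least $1/2-o(1)$.

By Lemma 6, it also accepts with probability at least $1/2-o(1)$ when its input comes from the generator. In that case $f$ is one of the vectors defining the norm, so acceptance implies $\|\hat\mu-\mu_z\|\ge1/2$. This proves (iii). □

## Appendix C. Proof of Theorem 5

Write an observation in $K^*$ as $J_k(1,Y_k)$, where $J_k\in\{0,1\}$ and $Y_k\in K$. Write its mean as $\mu^*=p(1,\mu)$. The case $p=0$ is trivial, so assume $p>0$. Since $\|x\|\le3$ on $K$, we have $\|\mu^*\|_*=p$. The tolerance $r=\max(\varepsilon,\eta p)$ satisfies

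$$r^2\ge\varepsilon\eta p.\tag{16}$$

By (2), the $J_k$ are i.i.d. Bernoulli variables with mean $p$. Their average $\hat p$ satisfies $\mathbb E|\hat p-p|\le\sqrt{p/n}$.

(i) Given the indicators, the $Y_k$ with $J_k=1$ are independent with mean $\mu$. Proposition 1 bounds the expected error by

$$\mathbb E|\hat p-p|+\frac1{3n}\,\mathbb E\Big\|\sum_kJ_k(Y_k-\mu)\Big\|\le C\sqrt{p/n}.$$

Markov's inequality and (16) give the assertion.

(ii) We have $\mathbb E[J_k(Y_k-\mu)\mid\mathscr F_{k-1}]=0$. Summing over the possible times of the next success shows that the subsequence of the $Y_k$ with $J_k=1$ is admissible for $K$, with mean $\mu$.

Let $n_0$ be the sample size in Theorem 4(ii) for accuracy $\eta$ and failure probability $\delta/3$. Apply the estimator of Lemma 5 to the first $n_0$ terms of this subsequence, and put $\hat\mu=0$ if fewer are available. Output $\hat p(1,\hat\mu)$. The error is at most

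$$|\hat p-p|+p\|\hat\mu-\mu\|/3.$$

For $n\ge C/\varepsilon$, the first term is less than $r/2$ with probability at least $1-\delta/3$, by (16). If $p<\varepsilon/4$, the second term is at most $2p<r/2$. If $p\ge\varepsilon/4$, then $np\ge C/4$, so at least $n_0$ successes occur with probability at least $1-\delta/3$. The second term is then less than $\eta p/3$, except on a further event of probability at most $\delta/3$.

(iii) For $K^*$ we have $D\le2$ and $s(\mu^*)^2\le\mathbb E(J_1+p)^2\le4p$. Every law with mean $\mu^*$ has covariance at most

$$p\big\{(1,\mu)(1,\mu)^\top+(0\oplus\Sigma)\big\},$$

where $\Sigma$ is the covariance of a law on $K$ and $0\oplus\Sigma$ is block diagonal. Hence $w(\mu^*)\le C\sqrt p$. Now apply Theorem 2 and (16).

(iv) Put $q=\lfloor\eta/\varepsilon\rfloor$ and $p=1/q$, so that $r=\eta p$ and $q\ge\eta/(2\varepsilon)$. Insert the successive terms of the process $\mathbb P_z$ at the success times of independent Bernoulli trials with mean $p$. The resulting process is admissible for $K^*$, with mean $p(1,\mu_z)$.

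If $n\le Lq/2$, then with probability $1-o(1)$ there are at most $L$ successes. The $n$ observations can then be simulated from $L$ samples of $\mathbb P_z$. This simulation has polynomial size because $q\le d^\kappa$, and the indicators can be fixed at their most favorable values by averaging.

Given an estimate of $p(1,\mu_z)$, multiply its last $d$ coordinates by $q$. An error below $\eta p$ becomes an error below $3\eta\le1/2$ in estimating $\mu_z$. By Theorem 4(iii), for every efficient estimator there is therefore some $z$ for which the failure probability in (3) is at least $1/2-o(1)>\delta$. □
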